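# The precedence constrained knapsack problem: Nearly safe reductions and the limits of shrinking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe shrinking theorem of Espinoza, Goycoolea and Moreno (2015) reduces the search for a maximally violated inequality, normalized in the one-norm, to a graph whose size can be exponential in the number of break-points. Suppose that the point to be separated has $k$ break-points of positive value, $f\ge1$ of them fractional, and that its tight arcs group the fractional nodes into $m\le f$ components. We show that $k+O(fm\log(2f)/\varepsilon^2)$ variables suffice to come within a factor $1+\varepsilon$ of the maximal violation. A randomized algorithm finds such an inequality by solving separation problems only over projections of this dimension. At a vertex of the linear relaxation $m=1$, so the dimension is nearly linear. For fixed $\varepsilon\in(0,1]$ the bound is optimal up to the logarithm, while for $\varepsilon=0$ the worst case requires $k+\Theta(2^f/\sqrt f)$ variables. We also extend the shrinking theorem, with a loss factor, to all partitions on whose classes the point is constant, and show that contraction alone can need exponentially many nodes for any constant loss.

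**Keywords:** Precedence-constrained knapsack problem; Separation problem; Shrinking; Sparse cutting planes

## 1. Introduction

Let $G=(V,A)$ be a directed graph, $a\in\mathbb Z_+^V$ and $b\in\mathbb Z_+$. In the precedence-constrained knapsack problem (PCKP) one maximizes a linear function over the integral points of

$$P(G,a,b)=\{x\in[0,1]^V:\ ax\le b,\ x_i\le x_j\ \ \forall (i,j)\in A\}.$$

These constraints occur in production scheduling, notably in open pit mining, where $V$ is very large and cutting planes are used to tighten the linear relaxation [15]. The integer hull was studied by Boyd [5], Park and Park [14] and van de Leensel et al. [16], mainly through lifted cover inequalities, and by Boland et al. [4] through clique inequalities.

Espinoza, Goycoolea and Moreno [9] considered general valid inequalities $\alpha x\le\beta$. Given a fractional point $x^*$, they sought one that maximizes $(\alpha x^*-\beta)/\|\alpha\|_1$. Their shrinking theorem says that this maximum is unchanged if one contracts the nodes that are reached from the same *break-points* of $x^*$. In their experiments few break-points were fractional, yet about half of the graph remained in the larger instances. In the worst case, the contracted graph is exponentially large in the number of fractional break-points.

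In this article we replace this exponential size by a polynomial one, at an arbitrarily small loss. Let $k$, $f$ and $m$ be as in the abstract, and let $0<\varepsilon\le 1$. Our main result, Theorem 13, obtains a $1/(1+\varepsilon)$ fraction of the maximal violation from a sequence of separation problems with

$$k+O\big(fm\log(2f)/\varepsilon^2\big)$$

variables each. If $x^*$ is a vertex of a relaxation with $q$ side constraints, then $m\le q$. The small problems are projections, so their feasibility test still uses the original knapsack row. They can be made ordinary PCKP instances if the guarantee is measured against the capacity $(1+\varepsilon)b$.

This is close to the best possible in three respects. A factor $2$ can already require $\Omega(fm)$ variables. With no loss, the worst-case number of variables besides the break-points is $\Theta(2^f/\sqrt f)$, even at a vertex of $P(G,a,b)$. Finally, projection cannot be replaced by contraction, even if the partition is chosen with knowledge of $a$ and $b$.

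We also determine what contraction does achieve. To each partition on whose classes $x^*$ is constant we attach a number $\kappa$ that bounds its loss. The bound is attained within a factor of two after adding one isolated node, and the theorem of [9] corresponds to $\kappa=1$. At a vertex with $q$ side constraints, one can shrink to $q+2$ nodes with $\kappa\le k+f-1$.

Several of our tools come from elsewhere. Dey et al. [8] sparsify valid inequalities of general polytopes by sampling their coefficients, and obtain additive guarantees. Our guarantee is multiplicative because we pay for the sampling error with precedence constraints that are tight at $x^*$. The slacks of these constraints are cut functions of directed hyperedges. Sparsifiers for sums of such functions are known, but their size is essentially quadratic [13]. We go below this by asking only for a one-sided bound with a correction term, in the spirit of additive sparsification [2]. The union bound follows the cut-counting approach of Karger [12], and the algorithm uses iterative reweighting [1,7].

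Section 2 fixes notation and recalls earlier results. Section 3 treats reductions with no loss, and Section 4 proves the main theorem. Section 5 deals with arbitrary partitions, and Section 6 gives the remaining lower bounds.

## 2. Definitions, assumptions, and background material

**Definition 1.** A set $C\subseteq V$ is a *closure* if no arc leaves it. We write $cl(S)$ for the smallest closure containing $S$, and identify sets with their incidence vectors. A nonempty family $X$ of closures is *hereditary* if every closure contained in a member of $X$ belongs to $X$.

We write $y(S)=\sum_{i\in S}y_i$ and $O(G)=\{x\in[0,1]^V: x_i\le x_j\ \forall(i,j)\in A\}$.

**Definition 2.** Our *working assumptions*, in force throughout, are that $G$ is acyclic and transitive, that $X$ is a hereditary family of closures, and that $x^*\in O(G)$ is not integral. An inequality is *valid* if it holds on $X$.

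PCKP is the case $X=P(G,a,b)\cap\{0,1\}^V$. Any number of nonnegative knapsack rows is covered as well. We call a PCKP instance with a point $x^*$ *proper* if $x^*\in P(G,a,b)$ and $a(cl(i))\le b<a(V)$ for all $i$, as is assumed in [9]. All our lower bounds use proper instances.

**Definition 3.** An arc $(i,j)$ is *tight* if $x_i^*=x_j^*$. A *break-point* is a node that no tight arc enters. A node $i$ is *fractional* if $0<x_i^*<1$. We use the following notation.

- $B$ is the set of break-points of positive value. It has $k$ elements, of which $f$ are fractional.
- $N$ is the set of fractional nodes outside $B$.
- $\sigma(i)=\{p\in B: i\in cl(p)\}$.
- A *component* is a weakly connected component of the graph formed by the fractional nodes and the tight arcs. There are $m$ components.

If $x_i^*>0$, following tight arcs backwards from $i$ leads to a node $r(i)\in\sigma(i)$ with $x^*_{r(i)}=x_i^*$. We fix one such node for each $i$, noting that $r(i)=i$ for $i\in B$. Every component thus meets $B$, and $1\le m\le f$. An inequality $\alpha x\le\beta$ is *weight-balanced* if $\alpha_i\le0$ for all $i\notin B$.

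**Definition 4.** The *violation* of $\alpha x\le\beta$ is $\alpha x^*-\beta$, and its *depth* is its violation divided by $\|\alpha\|_1$. For nonempty $W\subseteq V$ let

$$\delta(W)=\min_{y\in\operatorname{conv}X}\ \max_{i\in W}|y_i-x_i^*|,\qquad \delta=\delta(V).$$

By linear programming duality, a violated valid inequality supported in $W$ exists if and only if $\delta(W)>0$. In that case $\delta(W)$ is the largest depth of such an inequality. Those of depth $\delta$ are *maximally violated*.

To *solve the separation problem on $W$* is to solve this primal–dual pair. The output is an inequality of depth $\delta(W)$, when $\delta(W)>0$, and a minimizer written as a convex combination of at most $|W|+1$ members of $X$. Only the projection of $X$ onto $W$ matters. For PCKP this projection consists of the closures $D$ of $G[W]$ with $a(cl(D))\le b$.

A partition $\mathcal S$ of $V$ is *admissible* if $x^*$ is constant on each class. *Shrinking* $\mathcal S$ gives a problem with one variable $z_S$ per class, whose feasible points are the members of $X$ that are unions of classes. The point $x^*$ becomes a point $z^*$. Let $\delta_{\mathcal S}$ be the value of $\delta$ in the shrunken problem. Since it is a distance to a smaller set, $\delta_{\mathcal S}\ge\delta$.

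The *canonical partition* groups the nodes with equal $\sigma(i)$. (The definition in [9] also uses break-points of value zero, but nodes of value zero are deleted first in the algorithm given there.)

**Theorem 5** (Espinoza et al. [9, Theorems 15, 20 and 22]). *For a proper instance, the canonical partition satisfies $\delta_{\mathcal S}=\delta$. Each weight-balanced valid inequality of the shrunken problem yields a valid inequality with the same violation and norm.*

The next observation is the counting argument behind the description of vertices by Bienstock and Zuckerberg [3].

**Proposition 6.** *If $x^*$ is a vertex of a polytope obtained by adding $q$ linear constraints to $O(G)$, then $m\le q$.*

**Proof.** Consider the vectors that are constant on each component and zero elsewhere. They form a space of dimension $m$, and $x^*$ can move slightly along any of them within $O(G)$. If $m>q$, a nonzero such vector is orthogonal to all $q$ rows, so $x^*$ is not a vertex. □

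## 3. The support of maximally violated inequalities

A closure $C$ is *generated* if $C=cl(C\cap B)$. The following lemma restates, in the form we need, arguments from [9, Proposition 14 and Theorem 22].

**Lemma 7.**

(a) *A weight-balanced inequality is valid if it holds for the generated members of $X$.*

(b) *A violated valid inequality can be turned into a weight-balanced valid inequality supported in $B\cup N$, with the same violation, no larger norm, and no new nonzero coefficient outside $B$.*

(c) *If $W\supseteq B$, a minimizer for $\delta(W)$ can be turned into a minimizer $y$ that is a convex combination of generated members of $X$. Every such combination satisfies*

$$\|y-x^*\|_\infty=\max\Big\{\max_{p\in B}|y_p-x_p^*|,\ \max_{e\in N}(y_e-x_e^*)\Big\}.$$

**Proof.** If $C\in X$, then $cl(C\cap B)$ is a generated member of $X$ that is contained in $C$ and agrees with $C$ on $B$. This proves (a).

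For (b), consider each term $\alpha_ix_i$ with $i\notin B$. If $x_i^*=0$, delete it, since generated closures avoid $i$. If $x_i^*>0$ and $\alpha_i>0$, replace $x_i$ by $x_{r(i)}$. If $x_i^*=1$ and $\alpha_i<0$, replace $x_i$ by $1$. These steps preserve the violation and validity on generated members, and do not increase the norm. Now apply (a).

For (c), replace each closure $C$ in the combination by $cl(C\cap B)$. The coordinates in $B$ do not change, and the others do not increase. The resulting point has $y_i=0$ whenever $x_i^*=0$, and $x_i^*-y_i\le x^*_{r(i)}-y_{r(i)}$ whenever $x_i^*>0$. Also $y_i\le x_i^*$ whenever $x_i^*=1$. Both claims follow. □

The canonical partition can have up to $2^f-1$ fractional classes. Somewhat fewer variables suffice.

**Theorem 8.** *There is a set $W_0\supseteq B$, depending only on $G$ and $x^*$, with $|W_0\setminus B|=O(2^f/\sqrt f)$ and $\delta(W_0)=\delta$.*

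**Proof.** List the fractional break-points as $p_1,\dots,p_f$ by nondecreasing value. For $e\in N$, the set $\sigma(e)$ consists of fractional break-points, and its last element has value $x_e^*$. For each $t$, take the inclusion-maximal sets among the sets $\sigma(e)$, $e\in N$, that end in $p_t$, and keep one node for each. By Sperner's theorem, at most $\binom{t-1}{\lfloor (t-1)/2\rfloor}$ nodes are kept. The sum over $t$ is $O(2^f/\sqrt f)$. Let $W_0$ consist of these nodes and $B$.

Take $y$ for $W_0$ as in Lemma 7(c). Each $e\in N$ has some $e'\in W_0$ with $x^*_{e'}=x^*_e$ and $\sigma(e)\subseteq\sigma(e')$. The inclusion gives $y_e\le y_{e'}$. Hence $\|y-x^*\|_\infty=\delta(W_0)$. □

No exact reduction can use asymptotically fewer variables.

**Proposition 9.** *For each $h\ge2$ there is a proper instance with $k=f=2h$ and $\delta>0$, in which $x^*$ is a vertex of $P(G,a,b)$ and every maximally violated inequality has at least $\frac12\binom{2h}{h}$ nonzero coefficients outside $B$.*

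**Proof.** Take a set $L$ of $2h$ nodes of weight $1$. For each $h$-subset $E\subseteq L$, add a node $v_E$ of weight $0$ with arcs from the nodes of $E$. Let $H$ be the set of these $M=\binom{2h}h$ nodes. Set $b=h$ and $x^*\equiv\frac12$. The graph is connected, and the knapsack row and all arcs are tight, so $x^*$ is a vertex.

A $j$-subset of $L$ has $M-\binom{2h-j}{h}$ successors. This is a concave function of $j$ on $\{0,\dots,h\}$, with end values $0$ and $M-1$. Therefore

$$(M-1)\,x(L)-h\,x(H)\le0\tag{1}$$

is valid, with equality at $\emptyset$ and at $cl(E)$ for every $h$-subset $E$.

Let $\lambda=(3/2-1/M)^{-1}<1$ and $d=(1-\lambda)/2$. Choose $cl(E)$ for a uniformly random $E$ with probability $\lambda$, and $\emptyset$ otherwise. The mean $y$ equals $\frac12-d$ on $L$ and $\frac12+d$ on $H$. It satisfies (1) with equality, so (1) has depth $d$ and $\delta=d$.

Let $\alpha x\le\beta$ be maximally violated, with $\|\alpha\|_1=1$. Then

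$$d=\alpha x^*-\beta\le\alpha(x^*-y)\le d .$$

Thus $\alpha\ge0$ on $L$, $\alpha\le0$ on $H$, and $\alpha y=\beta$. The last equation forces equality at $\emptyset$ and at every $cl(E)$. Hence $\beta=0$ and $\alpha_{v_E}=\alpha(L\setminus E)+\alpha(H)$, so that

$$\alpha_{v_E}+\alpha_{v_{L\setminus E}}=\alpha(L)+2\alpha(H)\qquad\text{for all }E.$$

If the right-hand side were zero, the signs would give $\alpha=0$ on $H$, and then on $L$. So every complementary pair carries a nonzero coefficient. □

## 4. Nearly safe reductions and PCKP

A *gap* is a linear function $x_q-x_p$, where $p$ is a fractional break-point and either $(p,q)$ is a tight arc or $q=p$. A gap vanishes at $x^*$, takes values in $\{0,1\}$ on closures, and has nonnegative coefficients outside $B$. Subtracting a positive multiple of a gap from the left-hand side of an inequality therefore preserves validity and violation. We first build a small collection of gaps, and then use it to absorb the error made by sampling.

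### 4.1. Linking the break-points

Let $S$ be a component and $f_S=|B\cap S|$. Call two nodes of $B\cap S$ adjacent if they have a common successor in $S$. This graph on $B\cap S$ is connected. Indeed, for $i\in S$ the set $\sigma(i)\cap S$ is a nonempty clique, and these cliques are nested along the tight arcs that connect $S$.

Fix a spanning tree of this graph. For each tree edge $\{p,p'\}$, fix a common successor $q\in S$. The functions $x_q-x_p$ and $x_q-x_{p'}$ are the *tree gaps* of $S$.

For a component $T$, let $I(T)$ be the set of other components that send an arc into $T$. For each $S\in I(T)$, fix a node $q\in T$ that receives an arc from $S$, and call $x_q-x_{r(q)}$ the *entry gap* of $(S,T)$. Define

$$\rho_T=m\sum(\text{tree gaps of }T)+\sum_{S\in I(T)}\Big(\sum(\text{tree gaps of }S)+\text{entry gap of }(S,T)\Big).$$

This sum involves at most $2f$ gaps. Counted with multiplicity it has at most $\tau_T=2mf_T+2f$ gaps, and $\sum_T\tau_T=4fm$. Let $R$ be the set of nodes outside $B$ that occur in some $\rho_T$. Then $|R|\le f+m^2$.

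**Definition 10.** The *$T$-code* of a closure $C$ is the set containing the following symbols, for each $S\in I(T)\cup\{T\}$:

- the ordered pair $(p,p')$, for every tree edge $\{p,p'\}$ of $S$ with $p\in C$ and $p'\notin C$;
- the symbol $S$, if $B\cap S\subseteq C$.

There are at most $2f$ possible symbols, so at most $(2f)^j$ codes have size $j$.

**Lemma 11.** *Let $T$ be a component and $C$ a generated closure.*

(a) *The $T$-code of $C$ determines $C\cap T$. If the code is empty, so is $C\cap T$.*

(b) *If $T\not\subseteq C$, then $\rho_T(C)$ is at least the size of the code.*

(c) *Let $y$ be a convex combination of generated closures with $|y_i-x_i^*|\le d$ for all $i\in B\cup R$. Then $-d\le y_e-x_e^*\le(4f+1)d$ for all $e\in N$.*

**Proof.** (a) If $S$ contributes an ordered pair, then its pairs determine $C\cap B\cap S$, because the tree is connected. Otherwise this set is $B\cap S$ or empty, according to whether the symbol $S$ occurs. A node $e\in T$ lies in $C$ exactly when $\sigma(e)$ meets $C$. By transitivity, $\sigma(e)$ is contained in the union of $T$ and the components in $I(T)$. This proves (a).

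(b) Since $T\subseteq cl(B\cap T)$, the symbol $T$ does not occur. Each ordered pair $(p,p')$ makes the tree gap $x_q-x_{p'}$ of its edge equal to $1$. It remains to account for at most $m-1$ symbols $S\in I(T)$.

If $C$ meets $B\cap T$, then $T$ contributes an ordered pair, and the factor $m$ in $\rho_T$ accounts for these symbols. Suppose that $C$ avoids $B\cap T$. If the symbol $S$ occurs, then $S\subseteq C$. The node $q$ chosen for $(S,T)$ is then in $C$, while $r(q)$ is not. So the entry gap equals $1$.

(c) The lower bound follows from $y_e\ge y_{r(e)}$. Let $T$ be the component of $e$. If a generated closure contains $e$ but not $r(e)$, then $\rho_T\ge1$ on it by (a) and (b). Hence, on generated closures, $x_e-x_{r(e)}$ is at most the sum of the at most $2f$ gaps involved in $\rho_T$. Each of these is at most $2d$ at $y$. Thus $y_e\le y_{r(e)}+4fd\le x_e^*+(4f+1)d$. □

### 4.2. Sampling the negative coefficients

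**Lemma 12.** *Let $0<\theta\le1$ and let $\gamma$ be a probability vector supported in $N$. With a number of operations polynomial in $|V|$ and $1/\theta$, one can draw a vector $\pi$ supported in $B\cup N$ such that*

(i) *$\pi$ is nonnegative on $N$ and has $O(fm\log(2f)/\theta^2)$ nonzero entries there;*

(ii) *$\pi x^*=\gamma x^*$ and $\|\pi\|_1\le1+4\theta$;*

(iii) *with probability at least $2/3$, all generated closures $x$ satisfy $\pi x\ge\gamma x$.*

**Proof.** Let $\Gamma_T=\gamma(T)$ and $\Gamma_p=\gamma(\{e\in N:r(e)=p\})$. Components with $\Gamma_T=0$ are ignored below. Put

$$n_T=\big\lceil 2\tau_T\ln(8fm)/\theta^2\big\rceil .$$

For each $p\in B\cap T$ with $\Gamma_p>0$, make $n_p=\lceil n_T\Gamma_p/\Gamma_T\rceil$ independent draws from $\{e\in N:r(e)=p\}$, with probabilities $\gamma_e/\Gamma_p$. Give each draw the weight $\Gamma_p/n_p$, which is at most $w_T=\Gamma_T/n_T$. Adding up the weights gives a probability vector $\hat\gamma$ with mean $\gamma$ and with the same totals $\Gamma_p$. Define

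$$g_T(x)=\sum_{e\in T\cap N}\gamma_e(x_e-x_{r(e)}),\qquad \hat g_T(x)=\sum_{e\in T\cap N}\hat\gamma_e(x_e-x_{r(e)}),$$

$$\pi x=\hat\gamma x+\theta\sum_T\Big(\hat g_T(x)+\frac{\Gamma_T}{\tau_T}\rho_T(x)\Big).$$

Because the totals $\Gamma_p$ agree, $(\hat\gamma-\gamma)x=\sum_T(\hat g_T(x)-g_T(x))$. Hence

$$(\pi-\gamma)x=\sum_T\Big((1+\theta)\hat g_T(x)+\frac{\theta\Gamma_T}{\tau_T}\rho_T(x)-g_T(x)\Big).\tag{2}$$

The vector $\pi$ is nonnegative on $N$, and has at most $|R|+\sum_T(n_T+f_T)$ nonzero entries there. This gives (i). All terms of (2) vanish at $x^*$. Moreover, $\pi-\hat\gamma$ is a combination of gaps with total weight at most $2\theta$, and each gap has norm at most $2$. This gives (ii).

For (iii), we show that with probability at least $2/3$ every summand in (2) is nonnegative on every generated closure $C$. Fix $T$. If $T\subseteq C$ or $T\cap C=\emptyset$, then $g_T(C)=0$ and there is nothing to prove. Otherwise, by Lemma 11, the $T$-code of $C$ has some size $j\ge1$, and $\rho_T(C)\ge j$. The summand can then be negative only if

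$$(1+\theta)\hat g_T(C)<g_T(C)-s,\qquad\text{where } s=\theta\Gamma_Tj/\tau_T.\tag{3}$$

By Lemma 11(a), the event (3) depends on $C$ only through its code.

The variable $Z=\hat g_T(C)$ has mean $g=g_T(C)$ and is a sum of independent variables with values in $[0,w_T]$. For $u\in[0,1]$, convexity gives

$$\exp(-\theta u)\le1-(1-\exp(-\theta))u\le 1-\frac{\theta u}{1+\theta}.$$

Consequently $\mathbb E\exp(-\theta Z/w_T)\le\exp\big(-\theta g/((1+\theta)w_T)\big)$. By Markov's inequality, (3) has probability at most

$$\exp\Big(-\frac{\theta s}{(1+\theta)w_T}\Big)\le\exp\Big(-\frac{\theta^2jn_T}{2\tau_T}\Big)\le(8fm)^{-j}.$$

Summing over components and codes, the probability of failure is at most

$$m\sum_{j\ge1}(2f)^j(8fm)^{-j}=\frac{m}{4m-1}\le\frac13.\qquad\square$$

### 4.3. Separating in small dimension

We can now prove the main result. Its first part sparsifies a given inequality. Its second part finds a deep inequality without solving the separation problem on $V$.

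**Theorem 13.** *Let $G$, $X$ and $x^*$ satisfy our working assumptions, and let $0<\varepsilon\le1$. Call a set $W\supseteq B$ small if $|W\setminus B|\le c_0\,fm\log(2f)/\varepsilon^2$, where $c_0$ is a suitable absolute constant.*

(a) *For every violated valid inequality, there is a weight-balanced valid inequality supported in a small set, with the same violation and at most $1+\varepsilon$ times the norm. In particular, some small set $W$ satisfies $\delta(W)\ge\delta/(1+\varepsilon)$.*

(b) *There is a randomized algorithm that either correctly reports $x^*\in\operatorname{conv}X$, or returns a violated, weight-balanced valid inequality of depth at least $\delta/(1+\varepsilon)$ supported in a small set. It accesses $X$ only by solving separation problems on small sets. In expectation it solves $O(f\log(2|V|)/\varepsilon^2)$ of them, and uses a number of further arithmetic operations and random draws polynomial in $|V|$ and $1/\varepsilon$.*

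**Proof.** (a) By Lemma 7(b), we may take the inequality to be $\alpha'x-\Gamma\gamma x\le\beta$, where $\alpha'$ is supported in $B$, $\Gamma>0$, and $\gamma$ is a probability vector on $N$. (If there is no coefficient on $N$, we are done.) Apply Lemma 12 with $\theta=\varepsilon/4$, and take an outcome $\pi$ for which the event in (iii) holds. The inequality $\alpha'x-\Gamma\pi x\le\beta$ is weight-balanced and holds for the generated members of $X$. It is valid by Lemma 7(a), and the other claims follow from (i) and (ii).

(b) If $N=\emptyset$, then $\delta(B)=\delta$ by Lemma 7(c), and one separation problem suffices. Otherwise, set $\theta=\varepsilon/8$ and $M=\lceil6f\ln|V|/\theta^2\rceil$, and give each $e\in N$ the weight $\omega_e=1$. For $t=1,\dots,M$ perform the following steps.

1. Let $\gamma=\omega/\omega(N)$ and draw $\pi$ as in Lemma 12.
2. Solve the separation problem on $W_t=B\cup R\cup\operatorname{supp}\pi$. Let $d_t=\delta(W_t)$, and take a minimizer $y^t$ as in Lemma 7(c).
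3. If $d_t=0$, report $x^*\in\operatorname{conv}X$ and stop.
4. If $\gamma(y^t-x^*)>(1+4\theta)d_t$, return to Step 1 with the same $t$.
5. For each $e\in N$, put $v_e^t=1+(y_e^t-x_e^*)/d_t$ and multiply $\omega_e$ by $1+\theta v^t_e/(6f)$.

At the end, apply Lemma 7(b) to the deepest inequality found and return the result.

If $d_t=0$, then $y^t=x^*$ by Lemmas 11(c) and 7(c), so Step 3 is correct. If the event in Lemma 12(iii) holds, then

$$\gamma(y^t-x^*)\le\pi(y^t-x^*)\le(1+4\theta)d_t.$$

Each round therefore needs at most $3/2$ attempts in expectation.

Suppose that all $M$ rounds are completed. Lemma 11(c) gives $0\le v_e^t\le4f+2\le6f$, and Step 4 gives $\gamma v^t\le2+4\theta$. So each round multiplies $\omega(N)$ by at most $\exp(\theta(2+4\theta)/(6f))$. Since $1+\theta u\ge(1+\theta)^u$ on $[0,1]$, comparing the final $\omega_e$ with the final $\omega(N)$ yields

$$\frac{\ln(1+\theta)}{6f}\sum_tv_e^t\le\ln|V|+\frac{M\theta(2+4\theta)}{6f}.$$

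Using $\ln(1+\theta)\ge\theta/(1+\theta)$ and $\theta\le1/8$, we obtain

$$\frac1M\sum_tv_e^t\le(1+\theta)(2+5\theta)\le2+\varepsilon .$$

Let $d=\max_td_t$, and let $\bar y\in\operatorname{conv}X$ be the average of the points $y^t$ with weights proportional to $1/d_t$. Then $|\bar y_p-x_p^*|\le d$ for $p\in B$. For $e\in N$,

$$\bar y_e-x_e^*=\frac{\sum_t(v_e^t-1)}{\sum_t1/d_t}\le\frac{(1+\varepsilon)M}{M/d}=(1+\varepsilon)d.$$

Lemma 7(c) gives $\delta\le(1+\varepsilon)d$. The returned inequality has depth at least $d$. □

By Proposition 6, small sets have $k+O(f\log(2f)/\varepsilon^2)$ nodes at every fractional vertex of $P(G,a,b)$. This includes the instances of Proposition 9, where exact separation needs exponentially many.

**Remark.** Nodes of one canonical class agree at $x^*$ and on all generated closures. Each $W_t$ may therefore be thinned to one node per class, keeping $B$. So our separation problems never need more variables than the shrunken problem of Theorem 5.

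### 4.4. Reducing the knapsack row

Chen et al. [6, Theorem 1] proved the following. Given a weighted hypergraph on $n$ vertices and $0<\varepsilon<1$, a randomized polynomial-time algorithm finds, with high probability, a reweighted subhypergraph with $O(n\log n/\varepsilon^2)$ hyperedges that preserves the weight of every cut within a factor $1\pm\varepsilon$. This lets us replace the projections by ordinary instances of PCKP.

**Corollary 14.** *Consider a PCKP instance and $0<\varepsilon\le1$. Let $\delta^+$ be the value of $\delta$ for capacity $(1+\varepsilon)b$. With high probability, one can either certify $\delta^+=0$, or find an inequality valid for capacity $b$ with depth at least $\delta^+/(1+\varepsilon)$. This takes expected polynomially many operations and separation problems, each on a PCKP instance with $O((k+fm)\log(2k)/\varepsilon^2)$ nodes.*

**Proof.** Form a hypergraph on $B$ and one new vertex $*$. For each $i$ with $\sigma(i)\neq\emptyset$, include the hyperedge $\sigma(i)\cup\{*\}$ with weight $a_i$. The cut defined by $F\subseteq B$ has weight $a(cl(F))$. Apply the theorem of [6] with $\varepsilon/3$, and divide the new weights by $1+\varepsilon/3$. This gives $a'\ge0$ with $O(k\log(2k)/\varepsilon^2)$ nonzero entries such that

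$$a(C)/(1+\varepsilon)\le a'(C)\le a(C)\quad\text{for every generated closure }C.\tag{4}$$

Run the algorithm of Theorem 13(b) on $(G,a',b)$, adding $\operatorname{supp}a'$ to every $W_t$. The analysis is unaffected. The projection onto $W_t$ is now the feasible set of the PCKP instance $(G[W_t],a',b)$.

The returned inequality is valid for $(G,a,b)$ by the upper bound in (4) and Lemma 7(a). The value of $\delta$ for $(G,a',b)$ is at least $\delta^+$ by the lower bound in (4) and Lemma 7(c). □

## 5. Shrinking arbitrary partitions

We now return to contraction, and extend Theorem 5 to every admissible partition. We write $[\,\cdot\,]$ for the indicator of a condition.

**Definition 15.** Let $\mathcal S$ be admissible. For $p\in B$, let $U_p$ be the smallest closure that contains $p$ and is a union of classes. An affine function $\ell$ is a *substitute* for $p$ if

$$\ell(x^*)=x_p^*\qquad\text{and}\qquad \ell(C)\le[U_p\subseteq C]\ \text{ for every closure }C.$$

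Let $c_p$ be the least one-norm of the linear part of a substitute, with $c_p=\infty$ if there is none. Put $\kappa=\kappa(\mathcal S)=\max_{p\in B}c_p$.

The number $\kappa$ does not depend on $X$. The constraints on $\ell$ can be separated by maximizing $\ell$ over all closures and, for each $i\in U_p$, over the closures avoiding $i$. These are maximum closure problems, so $\kappa$ is computable in polynomial time for rational $x^*$ by the ellipsoid method [10].

**Theorem 16.** *Let $\mathcal S$ be an admissible partition.*

(a) *If $\kappa<\infty$, every valid inequality $\bar\alpha z\le\beta$ of the shrunken problem yields a valid inequality with the same violation and norm at most $\kappa\|\bar\alpha\|_1$. Hence $\delta\le\delta_{\mathcal S}\le\kappa\delta$.*

(b) *One can add to $G$ an isolated node, forming a class of its own, and choose its value and $a,b$ so that the resulting instance is proper, $\delta_{\mathcal S}>0$, and $\delta\le2\delta_{\mathcal S}/(\kappa+1)$. For $\kappa=\infty$ this means $\delta=0$.*

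**Proof.** (a) Choose a node $i_S$ in each class $S$. If $\bar\alpha_S<0$, replace $z_S$ by $x_{i_S}$. If $\bar\alpha_S>0$ and $z^*_S=0$, replace $z_S$ by $0$. If $\bar\alpha_S>0$ and $z_S^*>0$, replace $z_S$ by a substitute $\ell$ of least norm for $p=r(i_S)$, and note that $S\subseteq U_p$. The violation and the norm are as claimed.

For $C\in X$, let $C^\circ$ be the largest closure inside $C$ that is a union of classes. By heredity, it is feasible in the shrunken problem. We have $[S\subseteq C^\circ]\le[i_S\in C]$, and in the third case also

$$\ell(C)\le[U_p\subseteq C]\le[S\subseteq C^\circ].$$

So the new left-hand side at $C$ is at most the old one at $C^\circ$, which is at most $\beta$.

(b) Take $p$ with $c_p=\kappa$, and write $U=U_p$ and $\zeta=x_p^*$. For $t\ge0$, let $\phi(t)$ be the minimum of $\Pr[U\subseteq C]$ over random closures $C$ with $\|\mathbb EC-x^*\|_\infty\le t$. The function $\phi$ is convex and piecewise linear, and $\phi(0)\le\zeta$. By duality,

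$$\phi(t)=\max_\ell\ \big(\ell(x^*)-t\|\ell\|\big),$$

where $\ell$ ranges over the affine functions with $\ell(C)\le[U\subseteq C]$ on closures, and $\|\ell\|$ is the one-norm of the linear part.

We claim that there are $\eta\in(0,\zeta)$ and $0\le t\le\eta/(\kappa+1)$ with

$$\phi(t)\le\zeta-\eta+t.\tag{5}$$

If $\phi(0)<\zeta$, take $t=0$ and $\eta$ small. Otherwise $\phi(t)=\zeta-st$ on some interval $[0,t_0]$ with $t_0>0$. A dual optimum at $t_0/2$ defines a line below $\phi$ that touches it at an interior point of this interval. Hence this optimum has $\ell(x^*)=\zeta$ and $\|\ell\|=s$, so $s\ge\kappa$. Then (5) holds for small $\eta$ and $t=\eta/(\kappa+1)$.

Give the new node $o$ the value $1-\zeta+\eta$ and an integer weight $K\ge1/(\zeta-\eta)$. Give weight $1$ to the nodes of $U$ and $0$ to the remaining nodes, and set $b=K+|U|-1$. This instance is proper, and a closure is infeasible exactly when it contains $U\cup\{o\}$.

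If $S$ is the class of $p$, then $z_S+z_o\le1$ is valid after shrinking. So $\delta_{\mathcal S}\ge\eta/2$. Now take a random closure attaining $\phi(t)$. By (5), it fails to contain $U$ with probability at least $x_o^*-t$. Add $o$ on a part of this event of probability exactly $x_o^*-t$. The resulting closure is always feasible, and its mean is within $t$ of $x^*$. Thus $\delta\le t\le\eta/(\kappa+1)$. □

The *tight partition* consists of the $m$ components, the set of nodes of value $0$, and the set of nodes of value $1$, with empty sets omitted. It describes the smallest face of $O(G)$ that contains $x^*$, so it is standard that shrinking it preserves membership in $\operatorname{conv}X$. The next result bounds its loss. The substitutes used are of the same kind as the lifted covers of Park and Park [14] and the spanning tree bound of Hunter [11].

**Proposition 17.** *Let $\mathcal S$ be admissible.*

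(a) *We have $\kappa\ge1$, with equality if and only if $\mathcal S$ refines the canonical partition.*

(b) *We have $\kappa<\infty$ if and only if $\mathcal S$ refines the tight partition. In that case $\kappa\le k+f-1$.*

**Proof.** Let $\ell$ be a substitute for $p$, with linear part $\pi$, and let $\zeta=x_p^*$. For $0<t\le1$, the set $L_t=\{i:x_i^*\ge t\}$ is a closure and a union of classes. It contains $U_p$ exactly when $t\le\zeta$, so $\ell(L_t)\le[t\le\zeta]$. Since $\int_0^1L_t\,dt=x^*$, both sides have integral $\zeta$. Both are left-continuous step functions, and therefore

$$\ell(L_t)=[t\le\zeta]\qquad(0<t\le1).\tag{6}$$

(a) Let $\Lambda$ be the set of nodes of value $\zeta$. From $\ell(L_\zeta)=1$ and $\ell(L_\zeta\setminus\Lambda)\le0$ we get $\pi(\Lambda)\ge1$. Thus $c_p\ge1$.

Suppose that $\|\pi\|_1=1$. Then $\pi$ is a probability vector on $\Lambda$, and $\ell(x)=\pi x$. Any $q$ in its support has $\ell(cl(q))>0$, so $p\in U_p\subseteq cl(q)$. As $p$ is a break-point, $q=p$ and $U_p=cl(p)$. Conversely, if $U_p=cl(p)$, then $x_p$ is a substitute. Hence $\kappa=1$ exactly when every $cl(p)$, $p\in B$, is a union of classes. This says that $\sigma$ is constant on classes.

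(b) If $\mathcal S$ does not refine the tight partition, some class contains nodes $i,i'$ of different components $T,T'$. Take $p=r(i)$, so that $i,i'\in U_p$. The closures $(L_\zeta\setminus\Lambda)\cup T$ and $L_\zeta\setminus T$ both fail to contain $U_p$. Their incidence vectors have the same sum as those of $L_\zeta$ and $L_\zeta\setminus\Lambda$. As $\zeta<1$, equation (6) shows that a substitute would take values adding up to $1$ on these two closures. Hence there is none.

Suppose now that $\mathcal S$ refines the tight partition, and let $p\in B$. Start with $D=cl(p)$ and $\ell=x_p$, and proceed in two stages.

1. While some tight arc $(i,j)$ between fractional nodes has $i\notin D$ and $j\in D$, subtract $x_j-x_{r(i)}$ from $\ell$ and add $cl(r(i))$ to $D$.
2. For each break-point $p'\notin D$ of value $1$, subtract $1-x_{p'}$ from $\ell$ and add $cl(p')$ to $D$.

The final $D$ is a closure and a union of classes of the tight partition, so $D\supseteq U_p$. Each subtracted term vanishes at $x^*$ and is $0$ or $1$ on closures. If $\ell(C)>0$, then $\ell(C)=1$, $p\in C$, and all these terms vanish. Induction over the steps then gives $D\subseteq C$. So $\ell$ is a substitute.

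Every step adds a new break-point to $D$. If $p$ is fractional, the norm is thus at most $1+2(f-1)+(k-f)=k+f-1$. If $x_p^*=1$, the first stage is empty and the norm is at most $k$. □

At a vertex of a relaxation with $q$ side constraints, one may therefore shrink to at most $q+2$ nodes and lose at most a factor $k+f-1$.

This factor can be attained. Take $f\ge2$ nodes of weight $1$ with a common successor of weight $0$. Let $b=f-1$ and $x^*\equiv\zeta=(f-1)/f$. The tight partition has $\delta_{\mathcal S}=\zeta$. Put $d=\zeta/(2f-1)$. With probability $\zeta+d$ choose the closure of $f-1$ random nodes of weight $1$, and otherwise choose $\emptyset$. The mean is within $d$ of $x^*$, so $\delta_{\mathcal S}\ge(2f-1)\delta$.

## 6. Limits of projection and shrinking

### 6.1. The number of variables

The term $k$ in Theorem 13 is necessary. Take $k\ge2$ isolated nodes of weight $2$, with $b=2k-1$ and $x^*=(1,\dots,1,\frac12)$. Then $\delta>0$, but projecting out any variable leaves the whole cube. The term $fm$ is necessary as well.

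**Proposition 18.** *For even integers $n\ge s\ge4$, there is a proper instance with $k=f=s+50n+1$, $m=s+1$ and $\delta>0$, in which every valid inequality of depth at least $\delta/2$ has at least $ns/4=\Omega(fm)$ nonzero coefficients outside $B$.*

**Proof.** Take a set $L$ of $s$ nodes. Let $Q$ consist of a node $c$ and nodes $p_{j,i}$ for $1\le j\le n$ and $1\le i\le50$, and write $p_{j,51}=c$. Add the following nodes:

- $q_{j,i}$ for $1\le j\le n$ and $1\le i\le 50$, with arcs from $p_{j,i}$ and $p_{j,i+1}$;
- $v_{j,u}$ for $1\le j\le n$ and $u\in L$, with arcs from $p_{j,1}$ and $u$.

Each $p_{j,1}$ has weight $s$, each $u\in L$ has weight $1$, and all other weights are zero. Let $b=ns+1$ and $\eta=1/(2s)$. Put $x^*=(\frac12+\eta)/s$ on $L$ and $x^*=\frac12$ elsewhere. The instance is proper, with $B=L\cup Q$ and the stated parameters.

Consider the inequality

$$x(L)\le x_{p_{1,1}}+\sum_{j,u}(x_{v_{j,u}}-x_{p_{j,1}}).$$

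If a feasible closure contains every $p_{j,1}$, it has at most one node of $L$. If it omits $p_{j,1}$, the terms with index $j$ add up to at least $x(L)$. So the inequality is valid. It has violation $\eta$ and norm at most $3ns$, whence $\delta\ge\eta/(3ns)$.

Suppose that a valid inequality has fewer than $ns/4$ nonzero coefficients on the nodes $v_{j,u}$. Then there are $n/2$ indices $j$, each with a set $L_j\subseteq L$ of size $s/2$, such that the coefficients of $v_{j,u}$, $u\in L_j$, vanish. Put

$$\lambda=\frac{\eta}{(n/2)(s/2-1)}\le\frac{8\eta}{ns}.$$

For each of these $j$ and each $i\le50$, let $D=\{p_{j,1},\dots,p_{j,i}\}$. Give probability $\lambda/50$ to each of the feasible closures $cl(D)$ and $cl((Q\setminus D)\cup L_j)$. The sum of their incidence vectors is that of $cl(Q)$, plus $1$ on $L_j$, on $q_{j,i}$, and on the nodes $v_{j,u}$ with $u\in L_j$.

So far, each $u\in L$ has received probability at most $n\lambda/2\le\eta\le x_u^*$. Raise this to $x_u^*$ using the feasible closure $cl(Q\cup\{u\})$. The total probability used in this step is

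$$\tfrac12+\eta-\frac{n\lambda}{2}\cdot\frac s2=\tfrac12-\frac{n\lambda}2 .$$

The probabilities assigned add up to $\frac12+n\lambda/2\le1$. Give the rest to $\emptyset$.

The mean $y\in\operatorname{conv}X$ is within $\lambda/50$ of $x^*$, except at nodes whose coefficient is zero. The depth of the inequality is therefore at most

$$\frac{\lambda}{50}\le\frac{8\eta}{50ns}<\frac{\eta}{6ns}\le\frac\delta2.\qquad\square$$

### 6.2. The number of classes

The next theorem shows that Theorem 13 has no counterpart for contraction. The partition may depend on all the data.

**Theorem 19.** *For $n\ge3$ and $1\le h\le n$, there is a proper instance with $k=f=2n$ and $\delta>0$, in which every admissible partition with at most $2^h$ classes satisfies*

$$\delta_{\mathcal S}\ge\frac{f}{30h}\,\delta .$$

**Proof.** Take disjoint sets $L$ and $J$, each with $n$ nodes of weight $1$. For each $j\in J$ and each $h$-subset $E\subseteq L$, add a node $v_{j,E}$ of weight $0$ with arcs from $j$ and from the nodes of $E$. Let $b=n+1$. Put $x^*=1/n$ on $L$ and $x^*=\frac12$ elsewhere. The instance is proper, and $B=L\cup J$.

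Choose $j\in J$ and a pair $\{u,u'\}\subseteq L$ uniformly and independently. Then take $cl(j)$ or $cl((J\setminus\{j\})\cup\{u,u'\})$, with equal probability. The mean agrees with $x^*$ on $B$, and exceeds it by at most $\frac1{2n}\cdot\frac{2h}n$ at each $v_{j,E}$. Hence $\delta\le h/n^2$.

Now let $C$ be any random feasible closure whose mean $y$ is within $d$ of $x^*$. Put $Y=C\cap L$ and $\mu_j=\Pr[j\notin C,\ Y\ne\emptyset]$. Feasibility gives $|Y|\le1+|J\setminus C|$. Also $\Pr[Y\ne\emptyset]\le y_j+\mu_j$ for any $j$. Therefore

$$1-nd\le\mathbb E|Y|\le\Pr[Y\ne\emptyset]+\sum_j\mu_j\le\tfrac12+d+(n+1)\max_j\mu_j.\tag{7}$$

Moreover, for all $j$ and $E$,

$$\Pr[v_{j,E}\in C,\ j\notin C]=y_{v_{j,E}}-y_j\le2d.\tag{8}$$

If $d=0$, then (8) forces $\mu_j=0$ for all $j$, contradicting (7). So $\delta>0$.

Finally, let $d=\delta_{\mathcal S}$, and let $C$ always be a union of classes. We claim that $\mu_j\le4d$ for every $j$. Assume $\mu_j>0$. Order $L$, and let $\nu$ be the distribution of the first element of $Y$, conditional on $j\notin C$ and $Y\neq\emptyset$. For each class $S$, let $L_S$ be the union of the sets $E$ with $v_{j,E}\in S$.

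Any $h$ independent draws from $\nu$ lie in some $h$-subset of $L$, and hence in some $L_S$. Thus $\sum_S\nu(L_S)^h\ge1$. There are at most $2^h$ classes, so some $S$ has $\nu(L_S)\ge\frac12$. Whenever $Y$ meets $L_S$, the closure $C$ meets $S$ and therefore contains it. Applying (8) to a node $v_{j,E}\in S$ gives $\mu_j/2\le2d$, as claimed.

Now (7) yields $d\ge1/(10(n+1))\ge1/(15n)$. Together with $\delta\le h/n^2$, this proves the theorem. □

Thus a constant loss can require $2^{\Omega(f)}$ classes. When $k=f$, partitions with polynomially many classes in $f$ lose a factor $\Omega(f/\log f)$ in the worst case. The tight partition, which loses at most $2f-1$, is optimal among them up to a logarithmic factor.

## 7. Final remarks

We have determined how many variables, besides the break-points, are needed in the worst case to separate a point from the PCKP polytope. The answer is $\Theta(2^f/\sqrt f)$ for a maximally violated inequality. It is $fm$, up to a logarithmic factor, for an inequality within any fixed factor $1+\varepsilon\le2$ of maximal. Contraction alone cannot achieve this saving.

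These results reduce the dimension of the separation problem. They do not make it polynomially solvable, and we have not tested the algorithm computationally. We leave open whether the logarithm in Theorem 13 can be removed, and what the best dependence on $\varepsilon$ is.
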